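# RECOVERING A POISSON–VORONOI TEMPLATE FROM AN ARBITRARY DEFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deformed tessellation has the same adjacency graph as its template, but may share nothing else with it. We determine how much of the template this graph reveals. Consider a unit-rate Poisson–Voronoi tessellation of a dilated convex body, with about $n$ cells and with the boundary cells marked. Its graph determines the nuclei, up to an isometry, with mean squared error of order $\log n$ in the plane and of order one in every dimension $d\ge3$. No estimator has error of smaller order. The upper bound is attained by a draw from the posterior distribution, whatever the law of the deformation.

The upper bound comes from a general principle for isotropic graphs with evenly spread vertices, built locally from Poisson noise. If balls of radius $r$ can be recovered with error $r^b$ for some $b<1$, with overwhelming probability, then they can be recovered at the rates above. The planar lower bound is of Mermin–Wagner type. The results are information-theoretic, and no efficient algorithm is claimed.

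*Keywords:* random tessellation; Voronoi tessellation; deformed template; Delaunay graph; posterior contraction; rigidity; Mermin–Wagner theorem.

AMS 2020 Subject Classification: Primary 60D05. Secondary 62M30; 60G55; 60K35.

## 1. Introduction

Real cellular structures are seldom exact Voronoi tessellations. Blackwell and Møller [7] proposed to model them as deformations of a Voronoi template. The interior vertices are displaced, edges are not allowed to cross, and the connectivity is kept. The nuclei and displacements are then inferred from a posterior distribution, which they explore by simulation. They also suggest other displacement laws, including those induced by a transformation of the whole plane.

This raises a question of identifiability. If nothing is known about the deformation, then the lengths, angles and areas in the observed tessellation say nothing about the template. Only the connectivity remains. Can template and deformation still be separated? We show that they can, almost down to the size of one cell, and we find the exact order of the error.

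Let $d\ge2$, let $S\subset\mathbb R^d$ be a convex body, and put $S_L=LS$ for $L\ge2$. Let $x=(x_1,\dots,x_n)$ be a unit-rate Poisson process on $S_L$, listed in random order, and divide $S_L$ into its Voronoi cells. Let $\Gamma(x)$ be the graph on $\{1,\dots,n\}$ in which two labels are adjacent if their cells meet, together with the list of cells meeting $\partial S_L$. Every deformation in the sense of [7] preserves $\Gamma(x)$, as does every homeomorphism of $S_L$. Define
$$\operatorname{Err}(x,x')=\min_T\frac1n\sum_{i=1}^n|x_i'-Tx_i|^2,\qquad 
\kappa(L)=\begin{cases}\log L,&d=2,\\ 1,&d\ge3,\end{cases}$$
where $T$ runs over all isometries, and $\operatorname{Err}=0$ if $n=0$.

**Theorem 1.** (a) *Let $x'$ have the same law as $x$, and let the two be coupled in any way such that $\Gamma(x')=\Gamma(x)$. Then*
$$\mathbb E\operatorname{Err}(x,x')\le C\kappa(L),$$
*where $C$ depends only on $d$ and $S$. Moreover, for all $\varepsilon,N>0$, with probability $1-O(L^{-N})$ some isometry $T$ satisfies $\max_i|x_i'-Tx_i|\le L^\varepsilon$.*

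(b) *For every $\alpha>0$ there is $c>0$ such that, for all large $L$, every (possibly randomised) estimator $\hat x$ based on $\Gamma(x)$ satisfies*
$$\mathbb P\big(\operatorname{Err}(x,\hat x)\ge c\kappa(L)\big)\ge1-\alpha .$$

**Corollary 1.** *Let $x$ be as above, and consider any observation from which $\Gamma(x)$ can be read off. A draw $x'$ from the posterior distribution of $x$ satisfies $\mathbb E\operatorname{Err}(x,x')\le C\kappa(L)$. If only $\Gamma(x)$ is observed, the Bayes risk has exact order $\kappa(L)$ as $L\to\infty$.*

Indeed, a posterior draw has the law of $x$ and the same graph. A draw given $\Gamma(x)$ alone requires no knowledge of the deformation. Thus in three dimensions the list of neighbouring cells locates a typical nucleus to within a bounded number of cell diameters, however large the specimen. In the plane this is impossible, but only by a factor $\sqrt{\log n}$.

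Inversion of a tessellation from its exact geometry is well studied, see [6, 18]. Smooth deformations of a planar isotropic Gaussian field can be estimated consistently from one realisation [2]. Recovery of positions from a geometric graph is treated in [3, 8, 10, 13], in regimes where the mean degree grows. For the Voronoi adjacency graph, first-passage arguments [12, 15] lead to an error $L^{1/2+o(1)}$, which is our starting point.

The closest precedents for the upper bound are in stochastic homogenization. There $\kappa(L)$ is the mean square size of the corrector, that is, the error of the harmonic embedding. See [4, 11], and [5, 9] for continuum and lattice percolation clusters. We use no elliptic theory, but we borrow from [4] the idea that the error made in changing scale is quadratic. Multiscale recovery from local information also appears in [1]. The lower bound follows the strategy of Mermin [14], with Richthammer's device [16] of moving tightly constrained clusters rigidly. To our knowledge neither half of Theorem 1 is in the literature.

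Section 2 defines rigidity for general templates and establishes a weak form of it for the Voronoi template. Section 3 shows that weak rigidity improves itself, and proves Theorem 1(a). Section 4 proves Theorem 1(b). Section 5 discusses extensions and limitations.

We write $B(z,r)$ for a ball and $\nabla^sU=(\nabla U+\nabla U^{\top})/2$ for the symmetric gradient. Constants $C,c>0$ may change from line to line. For quantities depending on a large scale $r$, both $A\preceq B$ and $A=\tilde O(B)$ mean $|A|\le C(\log r)^CB$. When this notation defines an event, the constants are fixed and sufficiently large. A quantity is *negligible* if it is $O(r^{-N})$ for every $N$, and an event is negligible if its probability is. These conventions are unchanged if $r$ is replaced by a fixed power of $r$.

## 2. Rigid templates

### 2.1. Specification of the class of templates

Let $\omega$ be a Poisson process on $\mathbb R^d\times\mathbb M$ whose intensity is Lebesgue measure times a $\sigma$-finite measure on a mark space $\mathbb M$. Isometries act on the first coordinate. A *template* is a measurable rule giving a locally finite graph $G(\omega)$, with a locally finite vertex set $X(\omega)\subset\mathbb R^d$, such that $G(T\omega)=TG(\omega)$ for every isometry $T$. We assume that $X$ has unit intensity. We also assume that the number of vertices in the unit cube, and the distance from $0$ to $X$, have moments of all orders. In the *Poisson–Voronoi template*, $X=\omega$ and two nuclei are adjacent if their cells meet.

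A *rooted configuration* is a pair $(p,\omega)$ with $p\in X(\omega)$. For an isometry-invariant function $Z$ of such pairs, the Palm mean is $\mathbb E^\circ Z=\mathbb E\sum_{p\in X\cap[0,1)^d}Z(p,\omega)$.

A family $\mathcal R_r$ of measurable, isometry-invariant sets of rooted configurations, defined for large $r$, is *typical* if

- whether $(p,\omega)\in\mathcal R_r$ is determined by $\omega$ within distance $\tilde O(r)$ of $p$;
- the event that some vertex $p$ in the unit cube has $(p,\omega)\notin\mathcal R_r$ is negligible.

Given such a family and a constant $\Lambda$, let $N_r(p,\omega)$ be the subgraph induced by the vertices within graph distance $\Lambda r$ of $p$. An *$r$-match* between $(p,\omega),(p',\omega')\in\mathcal R_r$ is a graph isomorphism $f:N_r(p,\omega)\to N_r(p',\omega')$ with $f(p)=p'$.

The template is *rigid with exponent* $b\in(0,1)$ if $\Lambda$ and a typical family can be chosen so that, for all $(p,\omega)\in\mathcal R_r$:

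**(R1)** $N_r(p,\omega)$, with the positions of its vertices, is determined by $\omega$ within distance $\tilde O(r)$ of $p$. Every vertex in $B(p,10r)$ is within graph distance $\Lambda r/2$ of $p$.

**(R2)** Every point of $B(p,10r)$ is within distance $\tilde O(1)$ of a vertex. For all Lipschitz $\varphi$ supported in this ball,
$$\Big|\sum_{y\in X}\varphi(y)-\int\varphi\Big|\preceq r^d\operatorname{Lip}(\varphi).$$

**(R3)** For every $r$-match $f$ from $(p,\omega)$ there is an isometry $T$ with $|Tf(y)-y|\preceq r^b$ on $X\cap B(p,10r)$.

Replacing $\omega'$ by $T\omega'$, we may take $T$ to be the identity, and we then call $f$ *aligned*. By (R3) for $f^{-1}$, every vertex of $\omega'$ in $B(p',9r)$ is the image of a vertex in $B(p,10r)$. By (R2), $B(p,9r)$ contains at most $Cr^d$ vertices. We use both facts freely.

**Theorem 2.** *A template which is rigid with some exponent $b<1$ is rigid with every exponent $b>0$. Moreover, for $b=1/10$ the constant $\Lambda$ and the family $\mathcal R_R$ can be chosen with the following property. There are isometry-invariant functions $Z_R\ge0$ with $\mathbb E^\circ Z_R\le C\kappa(R)$ such that every $R$-match $f$ from $(p,\omega)$ to $(p',\omega')$ satisfies*
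$$\min_T\,R^{-d}\sum_{y\in X\cap B(p,R)}|f(y)-Ty|^2\le Z_R(p,\omega)+Z_R(p',\omega'). \tag{1}$$

Each term on the right of (1) involves only one configuration. This is why the coupling in Theorem 1 can be arbitrary.

### 2.2. The Poisson–Voronoi template

We first record an elementary fact.

**Lemma 1.** *Suppose $A\subset B(p,R)$ meets every ball of radius $R/(100d)$ contained in $B(p,R)$. If $h:A\to\mathbb R^d$ changes all squared distances by at most $\varepsilon R^2$, then $h$ is uniformly within $C\varepsilon R$ of an isometry.*

*Proof.* Take $R=1$. The claim is trivial unless $\varepsilon$ is small. Choose $y_0\in A$ near $p$ and $y_i\in A$ near $p+e_i/2$, $i=1,\dots,d$. By polarisation, $h$ changes the inner products of the vectors $y-y_0$ by $O(\varepsilon)$. So the linear map sending $y_i-y_0$ to $h(y_i)-h(y_0)$ is within $O(\varepsilon)$ of an orthogonal map $Q$. Taking inner products with this basis gives $h(y)-h(y_0)=Q(y-y_0)+O(\varepsilon)$. ∎

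The next proof adapts standard first-passage arguments, cf. [12, 15]. It uses Talagrand's inequality [17], which states that on a finite product of probability spaces
$$\mathbb P(A)\,\mathbb P\big(d_T(\cdot,A)\ge s\big)\le e^{-s^2/4},\qquad d_T(\omega,A)=\sup_{|a|=1}\inf_{\tilde\omega\in A}\sum_ja_j\mathbf 1[\omega_j\ne\tilde\omega_j].$$

**Proposition 1.** *The Poisson–Voronoi template is rigid with exponent $1/2$.*

*Proof.* Let $\tau(z,w)$ be the graph distance between the nuclei nearest to $z$ and $w$. We first show that there is $\mu>0$ such that, outside a negligible event,
$$\big|\tau(z,w)-\mu|z-w|\big|\preceq r^{1/2}\qquad\text{for all }z,w\in B(0,r). \tag{2}$$

Put $t=\log r$. Let $\mathcal E$ be the event that each point of $B(0,r^2)$ has a nucleus within distance $t$, and at most $t^2$ nuclei within distance $1$. Its complement is negligible, since $d\ge2$. On $\mathcal E$, the cell of a nucleus in $B(0,r^2/2)$ lies within distance $t$ of it, and is determined by the nuclei within distance $2t$. Following the cells along a segment gives $\tau(z,w)\preceq1+|z-w|$. In particular, geodesics between points of $B(0,r)$ have $\tilde O(r)$ edges, each of length at most $2t$.

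Fix $z,w\in B(0,r)$, and regard the restrictions of $\omega$ to the unit cubes meeting $B(0,2r^2)$ as independent coordinates. For $\omega\in\mathcal E$, let $\mathcal J(\omega)$ consist of the $\tilde O(r)$ cubes within distance $2t$ of a chosen geodesic. Suppose $\tilde\omega\in\mathcal E$ differs from $\omega$ in $k$ of these cubes. Then at most $\tilde O(k)$ steps of the geodesic are affected, and each can be replaced by $\tilde O(1)$ steps. Hence $\tilde\tau(z,w)\le\tau(z,w)+\tilde O(k+1)$. Talagrand's inequality, with equal weights on $\mathcal J(\omega)$, gives
$$\mathbb P(\tau\le a,\mathcal E)\,\mathbb P(\tau\ge a+\lambda,\mathcal E)\le\exp\big(-\lambda^2/\tilde O(r)\big),\qquad\lambda\ge r^{1/2}.$$
Let $h(s)$ be a median of $\tau(0,se_1)$. By isotropy and a union bound over a unit grid, (2) holds with $h(|z-w|)$ in place of $\mu|z-w|$.

Now let $|y|=s+s'$ be large. The triangle inequality gives $h(s+s')\le h(s)+h(s')+\tilde O(|y|^{1/2})$. Conversely, the polygonal path along a geodesic from $0$ to $y$ passes through a point $z$ with $|z|=s$, and then through a point $w$ with $|w-y|=s'$. So $\tau(0,y)\ge\tau(0,z)+\tau(w,y)-\tilde O(1)$ outside a negligible event. Therefore
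$$|h(s+s')-h(s)-h(s')|\preceq(s+s')^{1/2}.$$
It follows that $\lim_k2^{-k}h(2^ks)$ exists and is within $\tilde O(s^{1/2})$ of $h(s)$. The limit is additive and nonnegative, so it equals $\mu s$. The bound on edge lengths gives $h(s)\ge cs/\log s$, so $\mu>0$. This proves (2).

Next we check (R2). Outside a negligible event, every dyadic cube of side $s\in[1,Cr]$ meeting $B(0,11r)$ contains $s^d+\tilde O(s^{d/2})$ nuclei. Let $\operatorname{Lip}(\varphi)=1$, and let $\varphi_s$ be obtained by averaging $\varphi$ over dyadic cubes of side $s$. Decompose $\varphi$ into $\varphi-\varphi_1$, the differences $\varphi_s-\varphi_{2s}$, and a last term at a scale of order $r$. The term at scale $s$ is $O(s)$, so it contributes $\tilde O((r/s)^d\,s\,s^{d/2})=\tilde O(r^d)$ to the discrepancy.

Take $\Lambda=40\mu$. Let $\mathcal R_r$ be defined by (R2) and the following conditions:

- every point of $B(p,r\log^2r)$ is within $\log r$ of a nucleus;
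- all nuclei in $B(p,10r)$ are within graph distance $11\mu r$ of $p$;
- the estimate in (2) holds for all pairs of nuclei within that graph distance of $p$.

The first condition makes the others, and $N_r(p,\omega)$, locally determined. By (2) with $r\log^2r$ in place of $r$, the family is typical, and (R1) holds. A match preserves the graph distances in the third condition. So it changes Euclidean distances in $X\cap B(p,10r)$ by $\tilde O(r^{1/2})$, and Lemma 1 gives (R3). ∎

## 3. From weak rigidity to the optimal rate

In Sections 3.1–3.4 the template is rigid with exponent $b<1$. The idea is to estimate the local Euclidean metric from the graph alone. The error of this estimate is a local statistic of a single configuration. If two configurations have the same graph, the strain between them is the difference of their two error fields, up to quadratic terms. Each field then averages out by independence.

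### 3.1. Local fits and gauges

Let $K$ be a smooth radial probability density supported in the unit ball. Put $K_r=r^{-d}K(\cdot/r)$ and $\bar K_r=K_r*K_r$. For $(p,\omega)\in\mathcal R_r$ and a map $f$ from the vertices near $p$ to $\mathbb R^d$, define
$$\Pi_rf(p)=\sum_{y\in X}(f(y)-f(p))\otimes\nabla K_r(p-y),\qquad A_rf(p)=\Pi_rf(p)\,\big(\Pi_r\mathrm{id}(p)\big)^{-1},$$
$$D_rf(p)=\sum_{y\in X}\bar K_r(p-y)\big[f(y)-f(p)-A_rf(p)(y-p)\big].$$
Thus $A_rf$ is a fitted derivative and $D_rf$ is a residual. If source and target are moved by isometries with linear parts $Q$ and $Q'$, they become $Q'(A_rf)Q^\top$ and $Q'D_rf$.

By (R2),
$$\Pi_r\mathrm{id}(p)=I+\tilde O(r^{-1}),\qquad\sum_y\nabla K_r(p-y)=\tilde O(r^{-2}),$$
$$\sum_y\bar K_r(p-y)=1+\tilde O(r^{-1}),\qquad\sum_y\bar K_r(p-y)(y-p)=\tilde O(1).$$
Suppose $f=\mathrm{id}+u$ with $|u|\le\delta$ on $X\cap B(p,3r)$, and put
$$U_r(z)=\sum_yK_r(z-y)u(y),\qquad V_r=K_r*U_r.$$
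On $B(p,r)$ the $j$th derivatives of $U_r$ and $V_r$ are $O(\delta r^{-j})$. Substitution gives
$$A_rf(p)=I+\nabla U_r(p)+\tilde O(\delta/r^2),\qquad D_rf(p)=V_r(p)-u(p)+\tilde O(\delta/r). \tag{3}$$
In particular, for any $r$-match, $A_rf(p)$ is within $\tilde O(r^{b-1})$ of an orthogonal matrix, and $|D_rf(p)|\preceq r^b$.

For consecutive $r$-matches $f$ and $g$, with $p'=f(p)$, we have the chain rule
$$A_r(g\circ f)(p)=A_rg(p')\,A_rf(p)+\tilde O(r^{2b-2}). \tag{4}$$
To see this, align both matches and write $f=\mathrm{id}+u$, $g=\mathrm{id}+v$. Then $g\circ f=\mathrm{id}+u+v\circ f$. In $\sum_yv(f(y))\otimes\nabla K_r(p-y)$, replace $p-y$ by $p'-f(y)$. This changes each of $O(r^d)$ terms by $\tilde O(r^{2b-d-2})$. Now (4) follows from (3) applied to the three maps.

A *gauge at scale $r$* is constructed as follows. There are countably many isomorphism classes of rooted graphs $N_r(p,\omega)$ with $(p,\omega)\in\mathcal R_r$. For each class choose a representative $(p^*,\omega^*)\in\mathcal R_r$ and a symmetric matrix $M^*$ with $|M^*|\le r^{b-1}$. For $(p,\omega)\in\mathcal R_r$ define $M(p,\omega)$ by
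$$I+M(p,\omega)=\operatorname*{average}_g\;A_rg(p)^\top(I+M^*)A_rg(p), \tag{5}$$
where $g$ runs over the matches from $(p,\omega)$ to its representative. Put $M=0$ outside $\mathcal R_r$.

Then $|M|\preceq r^{b-1}$, and $M(Tp,T\omega)=QM(p,\omega)Q^\top$ if $T$ has linear part $Q$. For any $r$-match $f$, the map $g\mapsto g\circ f$ is a bijection between the two sets of matches to the representative. So (4) gives
$$I+M(p,\omega)=A_rf(p)^\top\big(I+M(p',\omega')\big)A_rf(p)+\tilde O(r^{2b-2}). \tag{6}$$

The *field* of the gauge is
$$m(z)=\sum_{y\in X}K_r(z-y)M(y,\omega)-\mathbb E\sum_{y\in X}K_r(z-y)M(y,\omega).$$
By isotropy the expectation is a multiple of $I$, so $m$ transforms under isometries as $M$ does. The field is stationary and centred, and $m(z)$ is determined by $\omega$ within distance $\tilde O(r)$ of $z$. If any term of the sum is nonzero, (R2) bounds the number of terms. Hence, for every $\omega$,
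$$|m|\preceq r^{b-1},\qquad|\nabla m|\preceq r^{b-2}. \tag{7}$$
Here and below, the constants do not depend on the choice of representatives or of the matrices $M^*$.

### 3.2. Comparing two scales

Fix $\theta\in(b,1)$, let $r=R^\theta$, and take any gauge at scale $r$. Let $\mathcal R_R'$ consist of those $(p,\omega)\in\mathcal R_R$ for which $(y,\omega)\in\mathcal R_r$ for every vertex $y\in B(p,10R)$. This family is typical.

Let $H_R$ be the radial solution of $\Delta H_R=\bar K_R-\delta_0$ that vanishes outside $B(0,2R)$. It satisfies $|\nabla H_R(w)|\le C|w|^{1-d}$, so $\|\nabla H_R\|_1\le CR$. Define
$$F=\nabla H_R*\big(m-\tfrac12(\operatorname{tr}m)I\big),\qquad W(p,\omega)=R\sup_{B(p,2R)}|\bar K_R*m|,$$
where the convolution defining the vector field $F$ contracts one index. Put
$$\eta=R^{1+2b}r^{-2}+R^{b-2}r^2 .$$
Primes denote the same quantities computed from $\omega'$.

**Lemma 2.** *Let $f=\mathrm{id}+u$ be an aligned $R$-match between $(p,\omega),(p',\omega')\in\mathcal R'_R$. Then*
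$$2\nabla^sU_R(p)=K_R*m(p)-K_R*m'(p')+\tilde O(\eta/R), \tag{8}$$
$$|D_Rf(p)-D_rf(p)|\le|F(p)|+|F'(p')|+\tilde O(\eta). \tag{9}$$
*Moreover, there is an isometry $T$ such that, for all $y\in X\cap B(p,R)$,*
$$|f(y)-Ty|\le|D_rf(y)|+|F(y)|+|F'(f(y))|+CW(p,\omega)+CW(p',\omega')+\tilde O(\eta). \tag{10}$$

*Proof.* We have $|u|\preceq R^b$, which is much smaller than $r$. Let $y\in X\cap B(p,9R)$. By (R1), $f$ restricts to an $r$-match at $y$. So (3) and (6) give
$$M(y,\omega)-M(f(y),\omega')=2\nabla^sU_r(y)+\tilde O(R^{2b}/r^2).$$
Multiply by $K_r(z-y)$, where $z\in B(p,8R)$, and sum over $y$. In the second term on the left, replacing $K_r(z-y)$ by $K_r(z-f(y))$ costs $\tilde O(R^br^{b-2})$. On the right, replacing the sum by an integral costs $\tilde O(R^b/r^2)$, by (R2) at scale $r$ at a vertex near $z$. The expectations in $m$ and $m'$ cancel. Hence
$$2\nabla^sV_r=m-m'+\tilde O(R^{2b}/r^2)\qquad\text{on }B(p,8R). \tag{11}$$

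We have $K_R*V_r=\bar K_r*U_R$ and $\bar K_R*V_r=\bar K_r*V_R$. Since $\bar K_r$ is symmetric, Taylor's formula shows that these functions differ from $U_R$ and $V_R$ by $\tilde O(R^{b-2}r^2)$. Their gradients differ from those of $U_R$ and $V_R$ by $\tilde O(R^{b-3}r^2)$. So on $B(p,2R)$,
$$2\nabla^sU_R=K_R*(m-m')+\tilde O(\eta/R),\qquad2\nabla^sV_R=\bar K_R*(m-m')+\tilde O(\eta/R). \tag{12}$$

Next use the identities
$$\bar K_R*V_r-V_r=H_R*\Delta V_r,\qquad \Delta V_r=\operatorname{div}\big(2\nabla^sV_r-(\operatorname{div}V_r)I\big).$$
Together with (11) they give
$$V_R-V_r=F-F'+\tilde O(\eta)\qquad\text{on }B(p,2R). \tag{13}$$

By (7), moving the argument from $y$ to $f(y)$ changes $K_R*m'$ by $\tilde O(\eta/R)$ and $F'$ by $\tilde O(\eta)$. So (12) gives (8), while (13) and (3) give (9).

Finally, integrate the second estimate in (12) along segments. This shows that $\mathrm{id}+V_R$ changes squared distances in $B(p,R)$ by at most $CR(W+W')+\tilde O(R\eta+R^{2b})$, and $R^{2b}\le R\eta$. By Lemma 1, $\mathrm{id}+V_R$ is within $C(W+W')+\tilde O(\eta)$ of an isometry $T$. By (3),
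$$f(y)=y+V_R(y)-(V_R-V_r)(y)-D_rf(y)+\tilde O(\eta),$$
and (10) follows from (13). ∎

**Lemma 3.** *Outside a negligible event, $R|K_R*m|+|F|\preceq r^b$ on $B(0,5R)$.*

*Proof.* Divide space into cubes $\square$ whose side, $\tilde O(r)$, exceeds twice the radius on which $m(z)$ depends. For deterministic $\psi$, the variables $\int_\square\psi m$ fall into $2^d$ classes of independent centred variables. By (7) and Hoeffding's inequality, outside a negligible event,
$$\Big|\int\psi m\Big|\preceq r^{b-1}\Big(\sum_\square\|\psi\|_{L^1(\square)}^2\Big)^{1/2}.$$
For a translate of $K_R$ the last factor is $\tilde O((r/R)^{d/2})=\tilde O(r/R)$. For a translate of $\nabla H_R$ it is $\tilde O(r)$, because $\sum_{1\le|j|\le2R}|j|^{2-2d}\preceq1$. A union bound over a grid of mesh $R^{-2}$, together with (7), completes the proof. ∎

Let $\mathcal R_R^+$ consist of the members of $\mathcal R_R'$ for which the bound in Lemma 3 holds on $B(p,3R)$. This family is typical, uniformly in the choice of gauge. Its members have $W\preceq r^b$.

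### 3.3. Improving the exponent

**Proposition 2.** *A template which is rigid with some exponent $b<1$ is rigid with every positive exponent.*

*Proof.* Choose $\theta$ with $(1+2b)/(2+b)\le\theta<1$. Then $\theta>b$ and $\eta\le2r^b$. Take the gauge with all $M^*=0$. For a match between members of $\mathcal R_R^+$, every term on the right of (10) is $\tilde O(r^b)=\tilde O(R^{\theta b})$. So the family $R\mapsto\mathcal R^+_{10R}$, with constant $10\Lambda$, shows rigidity with exponent $\theta b$. The same $\theta$ is admissible for every smaller exponent, so we may repeat the argument any finite number of times. ∎

### 3.4. The optimal rate

To remove the remaining power of $R$, we choose the matrices $M^*$ so that each gauge is almost an average of the previous one.

*Proof of Theorem 2.* By Proposition 2 we may take $b=1/10$. Take $\theta=4/5$, so that $\eta\le2R^{-3/10}$. Given a large $R$, define scales $r_0<\dots<r_J=R$ by $r_{j-1}=r_j^{4/5}$ and $r_*\le r_0<r_*^{5/4}$, where $r_*$ is a large constant.

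*Choice of gauges.* We construct gauges $M_j$ at the scales $r_j$, with fields $m_j$. At scale $r_0$ take all $M^*=0$. Given $m_{j-1}$, form $\mathcal R^+_{r_j}$. If a class has a member in $\mathcal R^+_{r_j}$, choose its representative there, and let $M^*$ be the value of $K_{r_j}*m_{j-1}$ at $p^*$ in the configuration $\omega^*$. This is permitted, because that value is $\tilde O(r_{j-1}^b/r_j)$, which is at most $r_j^{b-1}$ when $r_*$ is large. For other classes take any representative and $M^*=0$.

Let $(p,\omega)\in\mathcal R^+_{r_j}$. Align any match to its representative, rotating $M^*$ accordingly. By (3), the corresponding term of (5) is $I+M^*+2\nabla^sU_{r_j}(p)+\tilde O(r_j^{2b-2})$. When we substitute (8), the matrix $M^*$ cancels. Thus
$$M_j(p,\omega)=K_{r_j}*m_{j-1}(p)+\tilde O(r_j^{-13/10}).$$
Outside a negligible event this holds at all vertices within distance $r_j$ of a given point $z$. Sum against $K_{r_j}(z-\cdot)$. By (R2) and (7), replacing the sum on the right by an integral costs $\tilde O(r_j^{-1}r_{j-1}^{b-1})$, which is smaller than the error already present. The fields are bounded on the exceptional event. After centring, we obtain
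$$m_j=\bar K_{r_j}*m_{j-1}+q_j,\qquad\|q_j(0)\|_{L^2(\mathbb P)}\preceq r_j^{-13/10}, \tag{14}$$
where $q_j$ is stationary and centred, with range of dependence $\tilde O(r_j)$.

*Variance bounds.* Let $s_j$ be the least constant such that $\|\int\psi m_j\|_{L^2(\mathbb P)}\le s_j\|\psi\|_2$ for all deterministic $\psi$. Convolution with a probability density does not increase $\|\psi\|_2$. So (14) gives
$$s_0\le C,\qquad s_j\le s_{j-1}+\tilde O(r_j^{d/2-13/10}).$$
The coefficient of $s_{j-1}$ is exactly one, so no constant is lost from scale to scale. Put $a_j=1$ if $d=2$, and $a_j=r_j^{-1/4}$ if $d\ge3$. Summing the recursion, and using (14) once more, we get
$$s_j\le Ca_jr_j^{d/2-1},\qquad\|m_j(0)\|_{L^2(\mathbb P)}\le Ca_j/r_j. \tag{15}$$

Let $F_j$ be the field $F$ built from $m_{j-1}$ and $H_{r_j}$, and write $r=r_{j-1}$. Split $\nabla H_{r_j}$ at radius $r$. The inner part has $L^1$ norm $O(r)$. The outer part has $L^2$ norm $O(\sqrt{\log r_j})$ if $d=2$, and $O(r^{1-d/2})$ if $d\ge3$. By (15),
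$$\mathbb E|F_j(0)|^2\le Ca_{j-1}^2\kappa(r_j). \tag{16}$$

The same bound holds for the Palm mean $\mathbb E^\circ|F_j|^2=\mathbb E\sum_yK_r(y)|F_j(y)|^2$. Indeed, (7) gives $|\nabla F_j|\preceq r_jr^{b-2}=r^{-13/20}$. By Lemma 3, $|F_j|\preceq r^{1/10}$ on $B(0,r)$ outside a negligible event. So (R2) replaces the sum by an integral with error $\tilde O(r^{-11/20})\le Ca_{j-1}^2$. The exceptional event contributes negligibly, by (7) and the moment assumptions on $X$.

Let $W$ be built from $m_{J-1}$ at scale $R$. By the Cauchy–Schwarz inequality,
$$W(p,\omega)^2\le CR^{2-d}\int_{B(p,3R)}|K_R*m_{J-1}|^2 .$$
Each point of space is within $3R$ of at most $CR^d$ vertices $p$ with $(p,\omega)\in\mathcal R_R$. Stationarity and (15) therefore give
$$\mathbb E^\circ\big[W^2\mathbf 1_{\mathcal R_R}\big]\le CR^{2-d}s_{J-1}^2\le C. \tag{17}$$

*Summation over scales.* Let $k(y,\omega)$ be the largest $j\in\{1,\dots,J-1\}$ with $(y,\omega)\notin\mathcal R'_{r_j}$, or $0$ if there is none. Typicality gives $\mathbb E^\circ r_k^2\le C$. Put
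$$Y(y,\omega)=Cr_{k(y,\omega)}+\sum_{j=1}^J|F_j(y)|.$$
The numbers $\log r_j$ grow geometrically. So Minkowski's inequality and the Palm version of (16) give $\mathbb E^\circ Y^2\le C\kappa(R)$.

Let $f$ be a match between members of $\mathcal R_R'$, and let $y\in X\cap B(p,R)$. Let $k$ be the larger of $k(y,\omega)$ and $k(f(y),\omega')$. Both rooted configurations lie in $\mathcal R_{r_k}$, so $|D_{r_k}f(y)|\le Cr_k$. Apply (9) at $y$ for each $j$ with $k<j<J$, and then apply (10). The norms involved do not depend on the alignment, and the errors $\tilde O(r_j^{-3/10})$ have bounded sum. We obtain an isometry $T$, not depending on $y$, with
$$|f(y)-Ty|\le Y(y,\omega)+Y(f(y),\omega')+CW(p,\omega)+CW(p',\omega').$$
Thus (1) holds for the family $\mathcal R_R'$, with
$$Z_R(p,\omega)=C\,\mathbf 1_{\mathcal R_R'}(p,\omega)\Big(W(p,\omega)^2+R^{-d}\sum_{y\in X\cap B(p,2R)}Y(y,\omega)^2\Big).$$
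By (17) and the counting argument preceding it, $\mathbb E^\circ Z_R\le C\kappa(R)$. ∎

### 3.5. Taking boundary effects into account

*Proof of Theorem 1(a).* We may assume that $L$ is large. Extend $x$ and $x'$ to stationary Poisson processes $X$ and $X'$ by adding independent points outside $S_L$, and put $f(x_i)=x_i'$. By Proposition 1 and Theorem 2, we may fix a family satisfying (R1)–(R3) with any given exponent $b\le1/10$.

Outside a negligible event, both processes have the following properties.

- Every point of $S_L$ is within $t=\log L$ of a nucleus in $S_L$, and within distance $1$ of at most $\tilde O(1)$ nuclei.
- For all nuclei $y,y'\in S_L$, we have $\tau(y,y')=\mu|y-y'|+o(\max(|y-y'|,L^b))$ uniformly. This follows from (2) at dyadic scales.
- Every nucleus in $S_L$ belongs to $\mathcal R_\rho$ for all dyadic $\rho\in[L^b,L]$.

Since $\operatorname{Err}\le CL^2$ always, we may discard the exceptional event.

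Call the distance from $y$ to $\partial S_L$ its *depth*. At nuclei of depth more than $3t$, the graph $\Gamma(x)$ agrees with the stationary graph. Nuclei of boundary cells have depth at most $t$, and any nucleus of depth at most $3t$ is within $\tilde O(1)$ steps of a boundary cell. So the graph distance from $y$ to the boundary cells is $\mu$ times its depth, up to an error $o(\max(\text{depth},L^b))$. Since $f$ preserves this graph distance, it preserves depth to the same accuracy. Consequently there is $c_0>0$ such that $f$ restricts to a $\rho$-match at $y$ whenever $\rho$ is dyadic and $L^b\le\rho\le2c_0\operatorname{depth}(y)$.

Take a Whitney cover of the points of depth at least $CL^b$ by balls $B=B(z,\rho_B/2)$ with bounded overlap. Here $\rho_B\ge L^b$ is dyadic, and $c_0\operatorname{depth}(z)/2<\rho_B\le c_0\operatorname{depth}(z)$. By convexity, each $B$ is joined to a fixed central ball $B_0$ by a chain along a segment, with the following standard properties:

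- consecutive balls overlap in a ball of comparable size;
- the chain contains $O(1)$ balls of each size;
- $B$ lies in the $C$-fold dilate of each ball of its chain.

By (R3), $f$ is within $\tilde O(L^b)$ of an isometry on each ball. The isometries of consecutive balls differ by $\tilde O(L^b)$ on their dilates. Summing along chains gives one isometry $T$ with $|f(y)-Ty|\preceq L^b$ on the union of the balls. Every other nucleus is within $\tilde O(L^b)$ steps of this union, and edges have length at most $2t$ in both configurations. So the bound holds for all nuclei. Taking $b<\varepsilon$ proves the uniform statement.

Now take $b=1/10$ and the family of Theorem 2. Put
$$e_B^2=\rho_B^{-d}\sum_{y\in X\cap B}\big(Z_{\rho_B}(y,X)+Z_{\rho_B}(f(y),X')\big).$$
Apply (1) at the root $y\in B$ with the smallest summand. This gives an isometry $T_B$ with $\sum_{y\in X\cap B}|f(y)-T_By|^2\le C\rho_B^de_B^2$. For consecutive balls $B,B'$, the nuclei in the overlap are evenly spread, by (R2). So the affine map $T_B-T_{B'}$ is bounded by $C(e_B+e_{B'})$ on their dilates. By the Cauchy–Schwarz inequality,
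$$\sum_{y\in X\cap B}|f(y)-T_{B_0}y|^2\le C\rho_B^d\log(2L/\rho_B)\sum_{B'\in\text{chain}(B)}e_{B'}^2 .$$

The balls of size $\rho$ whose chains contain a given $B'$ lie in a boundary layer of width $C\rho$ inside a dilate of $B'$. Their total volume is therefore at most $C\rho\rho_{B'}^{d-1}$. So the sum of the last display over $B$ is at most
$$C\sum_{B'}\log(2L/\rho_{B'})\,\rho_{B'}^de_{B'}^2 .$$
The balls of size $\rho$ involve only nuclei of depth at most $C\rho$, in both processes. By Campbell's formula, the expectation of this bound is at most
$$C\sum_{\rho\le L\text{ dyadic}}\log(2L/\rho)\,\rho L^{d-1}\kappa(L)\le CL^d\kappa(L).$$

There remain $\tilde O(L^{d-1+b})$ uncovered nuclei. By the uniform bound, each has $|f(y)-T_{B_0}y|\preceq L^b+e_{B_0}$. Their expected contribution is $\tilde O(L^{d-1+3b})=o(L^d)$. Dividing by $n\ge cL^d$ completes the proof. ∎

## 4. Lower bounds

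After a translation, there is an open ball $O$ centred at the origin, with radius proportional to $L$, such that $2O\subset S_L$. We give the estimator more than $\Gamma(x)$. Let the data $\mathcal D(x)$ consist of

- $n$ and the nerve of the tessellation, that is, the sets of labels whose cells have a common point;
- the intersection of each labelled cell with $\partial S_L$;
- the labels and positions of the nuclei outside $O$.

Conditioning on any auxiliary randomness, we may take estimators to be functions of $\mathcal D(x)$.

**Proposition 3.** *For every $\alpha>0$ there is $c>0$ such that, for all large $L$ and every estimator $\hat x$ based on $\mathcal D(x)$,*
$$\mathbb E\,\#\{i:x_i\in\tfrac12O,\ |\hat x_i-x_i|\le c\,\kappa(L)^{1/2}\}\le\alpha L^d .$$

*Proof of Theorem 1(b), given Proposition 3.* Let the isometry $\hat T$ minimise $\sum_{x_i\notin O}|\hat T\hat x_i-x_i|^2$. Then $\hat T\hat x$ is an estimator based on $\mathcal D(x)$.

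Suppose that $\operatorname{Err}(x,\hat x)\le a^2$, with optimal isometry $T$. The triangle inequality gives $\sum_{x_i\notin O}|\hat TTx_i-x_i|^2\le4na^2$. With probability tending to one, the nuclei outside $O$ form a positive fraction of all nuclei and have empirical covariance at least $cL^2I$. Then $|\hat TT-\mathrm{id}|\le Ca$ on $S_L$, and so $\sum_i|\hat T\hat x_i-x_i|^2\le Cna^2$. Hence, apart from an event of vanishing probability, at least $c'L^d$ nuclei in $\frac12O$ are within $C'a$ of their new estimates.

Take $C'a=c\kappa(L)^{1/2}$. By Proposition 3 and Markov's inequality, $\mathbb P(\operatorname{Err}(x,\hat x)\le a^2)\le\alpha/c'+o(1)$. Since $\alpha$ is arbitrary, the result follows. ∎

### 4.1. Dimension at least three

*Proof of Proposition 3 for $d\ge3$.* Call $x_i$ *stable* if moving it alone within $B(x_i,\varepsilon)$ leaves $\mathcal D$ unchanged. With probability tending to one, the cells near a given point of $\frac12O$ agree with those of a stationary Poisson process, which is almost surely in general position. By Mecke's formula, we can fix $\varepsilon$ so small that the expected number of unstable nuclei in $\frac12O$ is at most $\alpha L^d/2$ for large $L$.

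Now condition on $n$ and on all nuclei except $x_i$. Partition $O$ according to the value of $\mathcal D$ as $x_i$ varies. At most $|O|/|B(0,\varepsilon)|$ classes contain a stable position, and $\hat x_i$ is constant on each class. So the probability that $x_i\in\frac12O$ is stable and within $c$ of $\hat x_i$ is at most $(c/\varepsilon)^d$. Sum over $i$ and take $c$ small. ∎

### 4.2. A planar flow that preserves the data

Let $d=2$. We translate the nuclei near a given point, and let the translation fade out logarithmically. Nuclei that nearly share an empty circle are moved together, so that no adjacency changes.

Put $\ell=L^{1/2}$ and fix $z\in\frac12O$. By logarithmic interpolation, choose a Lipschitz function $g:\mathbb R^2\to[0,1]$, equal to $1$ on $B(z,2\ell)$ and to $0$ outside $\frac34O$, with
$$|\nabla g(y)|\le C\gamma(y),\qquad\gamma(y)=\frac1{(1+|y-z|)\log L}.$$

For $s\in S_L$, let $R_1(s)$ and $R_4(s)$ be the distances to the nearest and fourth nearest nuclei, with $R_4=\infty$ if $n<4$. For a small constant $\varepsilon<1/4$, put
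$$\lambda_{ij}=\varepsilon^{-1}\min_{s\in S_L}\big\{\max(R_4(s),|s-x_i|,|s-x_j|)-R_1(s)\big\}.$$
Let $\varrho_{ij}$ be the shortest-path pseudometric on $\{1,\dots,n\}$ generated by the lengths $\lambda_{ij}$, and let $w_{ij}=(1-\varrho_{ij})_+$. Define
$$v_i=\zeta_i\,\frac{\sum_jw_{ij}g(x_j)}{\sum_jw_{ij}},\qquad\zeta_i=1\wedge\min_j\{\varrho_{ij}+\operatorname{dist}(x_j,O^c)\}.$$

Let $v$ be the vector field on $S_L^n$ that moves $x_i$ with velocity $v_ie_1$. For fixed $n$ it is Lipschitz, and
$$0\le v_i\le1\wedge\operatorname{dist}(x_i,O^c),\qquad|v_i-v_j|\le C_n\lambda_{ij}. \tag{18}$$
Its flow fixes the nuclei outside $O$ and keeps the others inside $O$.

**Lemma 4.** *For large $L$ and almost every initial configuration, $\mathcal D$ is constant along the flow on every time interval on which $\max_sR_1(s)<2\log L$.*

*Proof.* On such an interval, the tessellation near $\partial S_L$ is determined by the fixed nuclei. Elsewhere the nerve is locally constant, except at *degenerate* times, when $R_4(s)=R_1(s)$ for some $s$. A collision of two nuclei is degenerate, as one sees at a vertex of their common cell. The set of degenerate times is closed. We show that it is also open.

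Let $t_0$ be degenerate, with centre $s$, and let $q$ be the set of labels of all nuclei nearest to $s$. Almost surely no four fixed nuclei are cocircular, so $s$ is near $O$ and interior to $S_L$. Put
$$\Delta(t)=\max_{i,j\in q}\big|(x_i-x_j)(t)-(x_i-x_j)(t_0)\big|.$$
Translate $s$ along with one member of $q$. For $t$ near $t_0$, the nuclei nearest to the translated centre are those of $q$, and their distances from it differ by at most $2\Delta(t)$. Hence $\lambda_{ij}\le2\Delta(t)/\varepsilon$ for $i,j\in q$. By (18) and Gronwall's inequality, $\Delta$ vanishes near $t_0$. So nearby times are degenerate.

Thus either all times in the interval are degenerate, or none is. The flow preserves null sets, so almost every trajectory is nondegenerate at all rational times. ∎

**Lemma 5.** *If $\varepsilon$ is a sufficiently small constant, then $\mathbb E(\operatorname{div}v)^2\le C/\log L$. Moreover, outside a negligible event, $v_i=1$ for all $x_i\in B(z,\ell)$.*

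*Proof.* Call $s\in S_L$ a *witness* if $R_4(s)-R_1(s)<2\varepsilon$. A *cluster* is a connected component of the union of the discs $B(s,R_1(s)+1)$ over all witnesses. If $i\ne j$ and $\varrho_{ij}<1$, in the configuration or in a sufficiently small perturbation of it, then $x_i$ and $x_j$ lie in the same cluster.

*Clusters are small.* Divide the plane into square blocks of side $\beta$. For a block $k$ and $j\ge1$, let $E_{k,j}$ be the event that the block contains a witness with $\lceil(R_1(s)+1)/\beta\rceil=j$. It depends only on the nuclei in the square of $(2j+1)^2$ blocks centred at $k$, and this square contains the disc of the witness. Call the square *active* if $E_{k,j}$ occurs.

Given $\pi_0>0$, we can arrange that
$$\mathbb P(E_{k,j})\le\pi_0^{(2j+1)^2}\qquad\text{for all }k,j\text{ and large }L.$$
For $j\ge2$, convexity shows that $E_{k,j}$ forces an empty disc of radius $cj\beta$ inside both $S_L$ and the square. This has probability at most $Ce^{-cj^2\beta^2}$, so it suffices to take $\beta$ large. For $j=1$, four nuclei in the square must lie in an annulus of width $2\varepsilon$ centred in the block. This is at most as likely as for a stationary Poisson process, and the latter probability tends to zero with $\varepsilon$.

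Suppose a connected union of active squares covers $h$ blocks. Choosing squares greedily by size gives a disjoint subfamily covering at least $h/9$ blocks, and the corresponding events are independent. There are at most $C^h$ connected sets of $h$ blocks containing a given block. Each contains at most $C^h$ families of disjoint squares, since a family is determined by the blocks it covers and the block edges on its boundaries. So the probability of such a union through a given block is at most $(C^2\pi_0^{1/9})^h$. Fix $\pi_0$ small.

For the unit square with index $k\in\mathbb Z^2$, let $\Delta_k$ be the diameter of its union with all clusters meeting it. We have shown that $\Delta_k$ has an exponential tail, uniformly in $k$ and $L$. This proves the second assertion.

*The divergence.* Write $\operatorname{div}v=\sum_k\xi_k$, where $\xi_k$ is the sum of $\partial v_i/\partial x_i^1$ over the nuclei in unit square $k$. Let $n_k$ be the number of nuclei within distance $\Delta_k$ of that square. It has bounded moments of all orders.

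The derivatives of $w_{ij}$ and $\zeta_i$ with respect to $x_i$ are at most $Cn_k$. The oscillation of $g$ over the cluster of $x_i$ is at most $C\Delta_k^2\gamma(k)$. Differentiating the weights in a weighted average of $g$ involves only this oscillation. If $\zeta_i$ has nonzero derivative, then $x_i$ or its cluster comes within distance $1$ of $O^c$. There $g=0$, so the weighted average itself is bounded by the oscillation. Consequently
$$|\xi_k|\le Cn_k^3\Delta_k^2\gamma(k),\qquad\|\xi_k\|_{L^4(\mathbb P)}\le C\gamma(k).$$

Suppose two configurations agree within distance $t$ of square $k$, and both have $\Delta_k<t/2$. Then the clusters meeting the square are the same, and so is $\xi_k$. Resampling the process beyond distance $t$ therefore shows that $\xi_k$ is within $C\gamma(k)e^{-ct}$, in $L^2(\mathbb P)$, of its conditional expectation given the nuclei within that distance. Hence
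$$|\operatorname{Cov}(\xi_k,\xi_{k'})|\le C\gamma(k)\gamma(k')e^{-c|k-k'|}.$$
By (18) and the divergence theorem on each $S_L^n$, we have $\mathbb E\operatorname{div}v=0$. Summing over the squares meeting $S_L$ gives
$$\mathbb E(\operatorname{div}v)^2\le C\sum_k\gamma(k)^2\le C/\log L .\qquad∎$$

### 4.3. The planar bound

*Proof of Proposition 3 for $d=2$.* Let $a=c\sqrt{\log L}$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Define
$$\Psi=\psi\,\ell^{-2}\sum_i\chi\Big(\frac{x_i-z}\ell\Big)\arctan\Big(\frac{x_i^1-\hat x_i^1}a\Big),\qquad\psi=1\wedge\Big(2-\frac{\max_sR_1(s)}{\log L}\Big)_+ .$$
By Lemma 4, $\hat x$ is constant along the flow while $\psi>0$. So $\Psi$ is Lipschitz along almost every trajectory, and its derivative $v\Psi$ is computed with $\hat x$ held fixed.

Given $n$, the configuration is uniform on $S_L^n$. Liouville's formula for Lipschitz flows, followed by Lemma 5, gives
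$$\mathbb E[v\Psi]=-\mathbb E[\Psi\operatorname{div}v]\le C/\sqrt{\log L},$$
since $\mathbb E\Psi^2\le C$.

On the left, the derivative of $\psi$ contributes negligibly, and the derivative of $\chi$ contributes $O(1/\ell)$. The remaining terms are nonnegative. Outside a negligible event, $\psi=1$ and $v_i=1$ in all of them. Since the derivative of $\arctan$ is at least $1/2$ on $[-1,1]$,
$$\frac1{2a\ell^2}\,\mathbb E\,\#\{i:x_i\in B(z,\ell/2),\ |\hat x_i-x_i|\le a\}\le\frac C{\sqrt{\log L}}$$
for large $L$. Cover $\frac12O$ by $O(L^2/\ell^2)$ such balls. The expected count in Proposition 3 is then at most $CcL^2$, and we take $c=\alpha/C$. ∎

## 5. Generalizations

**Remark 5.1.** The planar lower bound applies within the class of deformations of [7]. Draw $x'$ from the conditional law of $x$ given $\mathcal D(x)$, and display the Voronoi tessellation of $x'$. It arises from that of $x$ by moving interior vertices, with straight edges, no crossings and fixed boundary vertices. Any estimator based on it is a randomised estimator based on $\mathcal D(x)$, so Section 4 applies. Hence the order $\log L$ in Corollary 1 cannot be improved uniformly over deformation laws.

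**Remark 5.2.** Theorem 2 is not tied to Voronoi cells. Consider a Poisson–Laguerre tessellation, in which a point $s$ is assigned to the generator $(y,h)$ minimising $|s-y|^2+h$. Suppose the marks $h\ge0$ have a nonzero intensity $\nu$, with $\nu([0,t])$ growing at most polynomially. This includes flat sections of Poisson–Voronoi tessellations, which are natural templates for a metal cross-section such as the one analysed in [7].

Take the cell centroids as vertices, rescaled to unit intensity. In the proof of Proposition 1, let $\mathcal E$ require that the minimum is at most $t^2$ throughout the ball, and that unit balls contain $\tilde O(1)$ generators with $h\le t^2$. On this event the cells have diameter at most $2t$ and are locally determined, so the proof of (2) is unchanged. The counts in dyadic cubes are controlled by Hoeffding's inequality, as in Lemma 3. So Theorem 2 applies. We have not proved lower bounds for these templates.

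**Remark 5.3.** There is also a statement in the whole space. The Poisson–Voronoi template has a set of configurations of probability one with the following property. Every graph isomorphism $f$ between two of its members satisfies $|f(y)-Ty|=O(|y|^\varepsilon)$ as $|y|\to\infty$, for some isometry $T$ and every $\varepsilon>0$.

Indeed, by the Borel–Cantelli lemma, for each rational $b\in(0,1)$ every vertex lies in the corresponding set $\mathcal R_{2^j}$ for all large $j$. The isometries given by (R3) at consecutive scales have linear parts differing by $\tilde O(2^{j(b-1)})$. These linear parts therefore converge at that rate, which gives the claim.

**Remark 5.4.** Corollary 1 requires Poisson nuclei and exact knowledge of the graph. It covers displacements of any size and any dependence, drawn conditionally on Poisson nuclei. It does not cover the jointly normalised prior in equation (5) of [7], under which the non-crossing constraint also tilts the law of the nuclei. Nor does it cover data from which the adjacencies must themselves be estimated. Finally, we have determined the order of the planar Bayes risk, but not whether its ratio to $\log L$ converges.
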